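# Laminar Equilibrium in Resource Selection Games: Guaranteed Under Credible Deviations, Σ₂ᵖ-Complete Otherwise

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a resource selection game (RSG), each agent picks a resource and pays a strictly increasing function of its load. Anshelevich, Caskurlu and Hate conjectured that if the viable coalitions form a laminar family, then some allocation admits no Pareto-improving deviation by any of them. Caskurlu, Ekici and Kizilkaya refuted this conjecture. We show that it becomes true once deviations must be *credible*, meaning that no deviator then wants to move again alone. Such an equilibrium exists for every RSG and every laminar family, and it can be computed in polynomial time. Without credibility, deciding existence is $\Sigma_2^p$-complete. Our construction also yields a Nash equilibrium that is a partition equilibrium in every singleton congestion game with strictly increasing costs. Finally, we characterize the RSGs that have an equilibrium for every contiguous coalition structure. This class is the same with and without credibility.

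## 1 Introduction

An equilibrium notion must say who may deviate and which deviations count. A Nash equilibrium considers only single agents. A super strong equilibrium considers every coalition, and every deviation that helps some member and hurts none. The latter can fail to exist with three agents and two identical resources [8]. This has motivated notions in which a social structure determines the viable coalitions.

The standard model of an organization is a *laminar* structure: teams lie inside departments, and departments lie inside divisions. Whether such hierarchies can be stabilized has been studied mainly in resource selection games (RSGs).

- Feldman and Tennenholtz [8] introduced *partition equilibrium*, in which the viable coalitions are disjoint. Anshelevich et al. [1] proved that every RSG has a partition equilibrium that is also a Nash equilibrium. They conjectured that existence extends to laminar structures.
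- Caskurlu et al. [4] proved the conjecture for two resources and for identical resources. They refuted it in general, using 14052 agents and 2001 resources. For *contiguous* structures, whose coalitions are intervals of a line, they proved existence with identical resources and gave a counterexample with two resources.
- The same authors showed that deciding existence is intractable for arbitrary coalition structures [5]. For games with restricted access to resources and *identical* cost functions, they obtained a Pareto efficient allocation that is both a Nash and a partition equilibrium [6].

Our starting point is a feature of the counterexample in [4]. Its proof uses two deviations of the grand coalition, and each leaves a resource so empty that some deviator immediately wants to move there. Neither deviation can be sustained without a binding agreement. We call a deviation *credible* if no member of the coalition wants to leave it unilaterally.

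We show that the conjecture fails only because of deviations that are not credible. Throughout, agents are unweighted, and each resource has one strictly increasing cost function shared by its users. **Our results are the following:**

- In Section 3.1, we prove that for every RSG and every laminar structure, some Nash equilibrium admits no credible profitable deviation by a viable coalition (Theorem 4). It can be computed in polynomial time. It is also coalition-proof relative to the hierarchy, and the minimal non-singleton coalitions have no profitable deviation of any kind.
- The last guarantee holds under arbitrary access restrictions. Hence every singleton congestion game has a partition equilibrium that is a Nash equilibrium (Corollary 5). This removes both the full-access assumption of [1] and the identical-cost assumption of [6].
- In Section 3.2, we prove that deciding whether an RSG has a laminar equilibrium in the original sense is $\Sigma_2^p$-complete (Theorem 7). Unless the polynomial hierarchy collapses, neither existence nor non-existence has short, efficiently checkable certificates in general.
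- In Section 3.3, we characterize the RSGs that have an equilibrium for every contiguous structure (Theorem 8). Credibility does not enlarge this class, so Theorem 4 does not extend from laminar to contiguous structures.

Table 1 collects these results.

| Structure and game | All deviations | Credible deviations |
|---|---|---|
| Partition, singleton congestion game | always exists | always exists |
| Laminar, RSG | may fail [4]; $\Sigma_2^p$-complete | always exists |
| Laminar, singleton congestion game | may fail [4] | may fail |
| Contiguous, RSG | guaranteed exactly under (Q) | guaranteed exactly under (Q) |

*Table 1: Existence and non-existence results. Condition (Q) appears in Theorem 8.*

Our proofs draw on several earlier ideas. The blocking conditions in Lemma 3 are the two-resource conditions of [4]; we show that they govern credible deviations for any number of resources. Potentials that count pairs of allies on a resource were used by Fotakis et al. [9] and Hoefer et al. [11], and the counting in Lemma 3(iii) follows [11]. The new step is to order such potentials along the hierarchy and descend to a single agent whose move improves them.

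After our rescaling of the costs, existence for partitions alone can also be deduced from the theorem of Harks et al. [10] on polymatroid games. The weighted intervals in our reduction are in the spirit of hardness proofs for unsplittable flow on a path [3].

## 2 The Equilibrium Notions

Consider a finite strategic form game whose agents $N$ minimize costs. A *coalition* is a non-empty subset of $N$, and a *coalition structure* $C$ is a set of coalitions. The structure is:

- a **partition** if each agent lies in exactly one of its coalitions;
- **laminar** if any two of its coalitions are disjoint or nested;
- **contiguous** if the agents can be ordered so that each of its coalitions is an interval.

A *deviation* of a coalition $c$ changes only the strategies of members of $c$. It is *profitable* if no member's cost rises and some member's cost falls. A profile is *$c$-stable* if $c$ has no profitable deviation, and *$C$-stable* if it is $c$-stable for all $c\in C$. Depending on $C$, a $C$-stable profile is called a partition, laminar or contiguous equilibrium.

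A deviation of $c$ is **credible** if, at the resulting profile, no member of $c$ can lower its cost by a unilateral move. A **credible $C$-equilibrium** is a Nash equilibrium at which no $c\in C$ has a credible profitable deviation. This one-step test of credibility comes from Kaplan's semi-strong equilibrium [12]; see also Milgrom and Roberts [13].

The notion is at least as strong as the recursive coalition-proofness of Bernheim et al. [2], taken relative to $C$ and with Pareto domination. Suppose that $C$ contains all singletons. Call a profile *self-enforcing for $c$* if it is $c'$-proof for every $c'\in C$ with $c'\subsetneq c$. Call it *$c$-proof* if it is self-enforcing for $c$ and no profitable deviation of $c$ leads to a profile that is self-enforcing for $c$.

**Proposition 1.** *If $C$ contains all singletons, then a credible $C$-equilibrium is $c$-proof for every $c\in C$.*

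*Proof.* A profile is $\{j\}$-proof exactly when $j$ plays a best response. So for $|c|\ge2$, any deviation to a profile that is self-enforcing for $c$ is credible. The claim follows by induction on $|c|$. ∎

## 3 Resource Selection Games

A *singleton congestion game* (SCG) has a set $N$ of $n$ agents and a set $M$ of resources. Agent $j$ picks one resource from a non-empty set $S_j\subseteq M$. Resource $i$ has a strictly increasing cost function $f_i$ on $\{0,\dots,n\}$ with $f_i(0)=0$. The game is an *RSG* if $S_j=M$ for all $j$. In computational statements, costs are given as tables of rational numbers.

A strategy profile is called an *allocation*. At allocation $a$, the set of users of $i$ is $a_i$, the *load* of $i$ is $|a_i|$, and each user pays $f_i(|a_i|)$. When $a$ and a coalition $c$ are fixed, we write $x_i=|a_i\cap c|$.

For an RSG, let $\alpha=\min_a\max_i f_i(|a_i|)$. The *quota* $q_i$ is the largest load with $f_i(q_i)\le\alpha$. Resource $i$ is of *type 1* if $f_i(q_i)=\alpha$, and of *type 2* otherwise. For a resource of type 1, put $\beta_i=f_i(q_i-1)$.

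**Theorem 2** (due to Anshelevich et al. [1]). *An allocation of an RSG is a Nash equilibrium if and only if each type 2 resource has load $q_i$, each type 1 resource has load $q_i-1$ or $q_i$, and some type 1 resource has load $q_i$.*

We call a type 1 resource *high* if its load is $q_i$, and *low* if its load is $q_i-1$. Type 2 resources are neither. Put $\underline q_i=q_i-1$ for type 1 and $\underline q_i=q_i$ for type 2. Every Nash equilibrium has exactly $n-\sum_i\underline q_i$ high resources.

Let $h$ be high and $l$ be low at a Nash equilibrium. The pair $(h,l)$ is a *blocking pair* for $c$ if $x_h\ge2$ and at least one of the following holds:

- **B1.** $x_l=0$.
- **B2.** $\beta_h\le\beta_l$ and $x_h\ge x_l+2$.
- **B3.** $\beta_h<\beta_l$ and $x_h\ge x_l+1$.

**Lemma 3.** *Let $a$ be a Nash equilibrium of an RSG, and let $c$ be a coalition.*

*(i) A profitable deviation of $c$ is credible if and only if it leads to a Nash equilibrium.*

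*(ii) Coalition $c$ has a credible profitable deviation if and only if it has a blocking pair.*

*(iii) If $x_h\le x_l+1$ for every high $h$ and low $l$, then every profitable deviation of $c$ is credible.*

*Proof.* Let a profitable deviation lead to $a'$. A resource whose load rises holds a member of $c$, and no member pays more than $\alpha$. So no load at $a'$ exceeds its quota. Let $H$ and $H'$ be the sets of high resources at $a$ and $a'$. Counting agents gives

$$|H'|-|H|=d,\qquad\text{where } d=\sum_i\max\{0,\underline q_i-|a'_i|\}. \tag{1}$$

Put $D=H\setminus H'$ and $U=H'\setminus H$, so that $|U|-|D|=d$.

**(i)** If $d=0$, then $a'$ is a Nash equilibrium by Theorem 2, and the deviation is credible. If $d>0$, then $U\ne\emptyset$, so some member pays $\alpha$ at $a'$. Also, some resource $i$ has $|a'_i|<\underline q_i$. That member gains by moving to $i$.

**(iii)** The number of members paying $\alpha$ does not rise, so $\sum_{l\in U}(x_l+1)\le\sum_{h\in D}x_h$. Each term on the left is positive and at least as large as each term on the right. Hence $|U|\le|D|$ and $d=0$.

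**(ii)** Given a blocking pair, move $x_l+1$ members from $h$ to $l$, and move the $x_l$ members originally on $l$ to $h$. The result is a Nash equilibrium, and no member is hurt. If some member stays on $h$, it gains. Otherwise B3 holds with $x_l\ge1$, and the members moving to $h$ gain.

Conversely, suppose that a credible profitable deviation exists but no pair blocks. Then $d=0$, so $|D|=|U|$ and only the loads in $D\cup U$ change. For $t<\alpha$, the number of members paying at most $t$ changes by

$$E(t)=\sum_{h\in D:\ \beta_h\le t}(x_h-1)-\sum_{l\in U:\ \beta_l\le t}x_l .$$

Profitability gives $E(t)\ge0$ for all $t<\alpha$, with strict inequality for some $t$. Thus some $h\in D$ has $x_h\ge2$. Since B1 fails, $x_l\ge1$ for all $l\in U$.

Repeatedly delete pairs $h\in D$, $l\in U$ with $\beta_h=\beta_l$ and $x_h-1=x_l$. This leaves $E$ unchanged, so some resources remain. Since B2 and B3 fail, the remaining resources satisfy

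$$\beta_h\le\beta_l\ \Longrightarrow\ 0\le x_h-1<x_l. \tag{2}$$

List them as $h_1,\dots,h_k$ and $l_1,\dots,l_k$, each by non-decreasing $\beta$. If $\beta_{h_j}\le\beta_{l_j}$ for all $j$, then (2) gives $E(\beta_{l_k})<0$. Otherwise, take the first $j$ with $\beta_{h_j}>\beta_{l_j}$. Then

$$E(\beta_{l_j})\le\sum_{i<j}(x_{h_i}-1-x_{l_i})-x_{l_j}<0 .$$

Both cases contradict $E\ge0$. ∎

### 3.1 Existence Results for Laminar and Partition Structures

A *bottom coalition* of $C$ is an inclusion-minimal one among its coalitions with at least two members.

**Theorem 4.** *Given an SCG and a laminar structure $C$, one can compute in polynomial time a Nash equilibrium $a$ such that:*

*(i) $a$ is $c$-stable for every bottom coalition $c$;*

*(ii) if the game is an RSG, then $a$ is a credible $C$-equilibrium.*

*That is, in RSGs the laminar conjecture of [1] holds for credible deviations.*

*Proof.* Add $N$ and all singletons to $C$. The structure stays laminar, and its bottom coalitions remain bottom coalitions. Each non-singleton $c\in C$ is now partitioned by its *children*, the maximal coalitions of $C$ strictly inside it.

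All our notions depend only on comparisons between costs. We may therefore replace the distinct positive cost values, in increasing order, by $n+1,(n+1)^2,\dots$. Each $f_i$ is then convex, since $f_i(k+1)\ge2f_i(k)$.

The proof has four parts. The running time is established in Appendix A.

**(1) Potential minimizers.** Let $\mathcal A^*$ be the set of allocations minimizing Rosenthal's potential
$$\Phi(a)=\sum_i\sum_{k=1}^{|a_i|}f_i(k).$$
These allocations are Nash equilibria [14].

A *shift from $h$ to $l$* moves one agent along each step of a simple path of resources from $h$ to $l$, respecting the sets $S_j$. It changes only the loads of $h$ and $l$, and it changes $\Phi$ by $f_l(|a_l|+1)-f_h(|a_h|)$. Call it *tight* if this change is zero.

Given two allocations $a$ and $a'$, draw an arc from the old to the new resource of each agent that moves. These arcs decompose into cycles and simple paths, as follows. A resource whose load falls by $k$ starts $k$ paths, one whose load rises by $k$ ends $k$ paths, and there are no other paths. Each path is a shift at $a$, and its reverse is a shift at $a'$.

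Suppose that $a,a'\in\mathcal A^*$ and $|a_h|>|a'_h|$. Take a path from $h$, ending at $l$. By minimality of $\Phi$,

$$f_h(|a_h|)\le f_l(|a_l|+1)\le f_l(|a'_l|)\le f_h(|a'_h|+1).$$

So $|a_h|=|a'_h|+1$. Thus the load of each resource varies by at most one over $\mathcal A^*$.

Let $\bar q_i$ be the largest load of $i$ over $\mathcal A^*$. Put $w_i=f_i(\bar q_i)-f_i(\bar q_i-1)$, or $w_i=0$ if $\bar q_i=0$. A tight shift from $h$ to $l$ at $a\in\mathcal A^*$ stays in $\mathcal A^*$. For such a shift, therefore,

$$w_h=f_h(|a_h|)-f_h(|a_h|-1),\qquad w_l=f_l(|a_l|+1)-f_l(|a_l|). \tag{3}$$

**(2) The allocation.** For $c\in C$, define

$$\varphi_c(a)=\sum_i w_i\binom{|a_i\cap c|}{2}.$$

List $C$ as $c_1,\dots,c_K$ by non-decreasing size. Choose $a\in\mathcal A^*$ that lexicographically minimizes $(\varphi_{c_1},\dots,\varphi_{c_K})$. By laminarity, every coalition listed before $c$ is disjoint from $c$ or strictly inside it.

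**(3) We prove (i).** Suppose that a bottom coalition $c$ has a profitable deviation to $a'$. The deviation lowers the members' total cost $\sum_i g_i(x_i)$, where
$$g_i(k)=k\,f_i(|a_i\setminus c|+k).$$
Each $g_i$ is convex. Decompose the deviation as in part (1). By convexity, the change in total cost is at least the sum, over all paths, of
$$[g_l(x_l+1)-g_l(x_l)]-[g_h(x_h)-g_h(x_h-1)],$$
where $h$ and $l$ are the start and end of the path. So some path satisfies

$$f_l(|a_l|+1)+x_l\big[f_l(|a_l|+1)-f_l(|a_l|)\big]<f_h(|a_h|)+(x_h-1)\big[f_h(|a_h|)-f_h(|a_h|-1)\big]. \tag{4}$$

The left side is at least $f_l(|a_l|+1)$, and the right side is at most $n f_h(|a_h|)$. Since positive costs are powers of $n+1$, we get $f_l(|a_l|+1)\le f_h(|a_h|)$. As $a\in\mathcal A^*$, the shift along this path is tight.

By (3), inequality (4) now reads $w_lx_l<w_h(x_h-1)$. Hence the shift lowers $\varphi_c$. It moves only members of $c$. Every earlier coalition is a singleton or is disjoint from $c$, so its potential does not change. This contradicts the choice of $a$.

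**(4) We prove (ii).** By Lemma 3, it suffices to exclude blocking pairs. Suppose that $(h,l)$ blocks for $c\in C$.

Coalition $c$ has more members on $h$ than on $l$. Whenever a non-singleton coalition of $C$ has this property, so does one of its children. Descending from $c$, we reach an agent $j\in a_h$ such that

$$|a_h\cap c'|-1\ge|a_l\cap c'|\qquad\text{for every }c'\in C\text{ with }j\in c'\subseteq c. \tag{5}$$

Move $j$ from $h$ to $l$. This is a tight shift, so (3) gives $w_h=\alpha-\beta_h>0$ and $w_l=\alpha-\beta_l>0$. For each $c'$ in (5), the potential $\varphi_{c'}$ changes by

$$w_l\,|a_l\cap c'|-w_h\,(|a_h\cap c'|-1).$$

Under B1, the first term is zero. Under B2 or B3, we have $w_l\le w_h$. In all cases, (5) shows that the change is at most zero.

For $c'=c$, the change is negative. Under B1 this follows from $x_h\ge2$. Under B2 it follows from $x_h-1>x_l$. Under B3 it follows from $w_l<w_h$ and $x_h\ge2$.

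Every coalition listed before $c$ either appears in (5) or does not contain $j$. So no earlier potential rises, and $\varphi_c$ falls. This contradicts the choice of $a$. ∎

**Corollary 5.** *In every SCG and for every partition $C$, some Nash equilibrium is $C$-stable, and it can be computed in polynomial time.*

*Proof.* Each non-singleton part of $C$ is a bottom coalition. ∎

The same allocation recovers three earlier results.

- In an RSG with two resources, every profitable deviation has $d=0$ in (1). So $a$ is a laminar equilibrium, as in [4].
- In an RSG with identical resources, the failure of B2 gives the hypothesis of Lemma 3(iii). So $a$ is again a laminar equilibrium, as in [4].
- In an SCG with identical costs, a tight shift has $|a_h|=|a_l|+1$, so (4) cannot hold for $c=N$. Thus $a$ is also Pareto efficient, as in [6].

Part (ii) of Theorem 4 does need unrestricted access.

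**Example 6.** There are four resources $u_1,u_2,v,z$. The costs at loads $1,2,3,\dots$ are $2,3,4,\dots$ on each $u_k$; they are $1,3,4,\dots$ on $v$, and $3,4,5,\dots$ on $z$. For $k=1,2$, coalition $c_k$ consists of three agents with access to $\{u_k,v,z\}$. Let $N=c_1\cup c_2$ and $C=\{c_1,c_2,N\}$.

Suppose that a member of $c_1$ pays at least 4 at a Nash equilibrium. Then $u_1,v,z$ have loads at least $2,2,1$, and one of these bounds is strict. So $u_2$ is empty, and a member of $c_2$ gains by moving there. By this contradiction and symmetry, nobody pays more than 3.

The Nash equilibria are therefore the allocations whose loads on $(u_1,u_2,v,z)$ equal $(2,2,2,1)$ with one unit missing.

- If the unit is missing on $v$ or $z$, then some $c_k$ has no member there. It profitably moves one of its two members on $u_k$ to that resource.
- If the unit is missing on $u_k$, then $N$ deviates. The user of $u_k$ moves to $v$, and the other two members of $c_k$ move to $u_k$. The remaining agent on $v$ or $z$ takes $z$. One cost falls from 2 to 1, and the others stay at 3.

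Each deviation leads to a Nash equilibrium, so no credible $C$-equilibrium exists. ◊

### 3.2 Hardness Result for Laminar Equilibrium

We now allow all profitable deviations.

**Theorem 7.** *Given an RSG and a laminar structure $C$, it is $\Sigma_2^p$-complete to decide whether a $C$-stable allocation exists. This holds even if $C$ consists of the singletons, one partition, and $N$. That is, it is $\Sigma_2^p$-complete to decide whether some Pareto efficient Nash equilibrium is a partition equilibrium.*

In the reduction, the choice of high resources encodes the existential variables. A non-credible deviation of $N$ encodes the universal ones.

*Proof.* The problem asks whether some allocation resists every deviation, so it lies in $\Sigma_2^p$. We prove hardness in seven parts.

**(1) The source problem.** It is $\Sigma_2^p$-complete to decide $\exists y\,\forall z\,\neg\psi(y,z)$, where $\psi$ is a 3-CNF formula [15]. Let $y$ have $p\ge1$ variables.

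We write a system $A\zeta=b$ in binary unknowns. The unknowns $\zeta_1,\dots,\zeta_p$ are the variables $y$, and $\zeta_{p+1},\dots,\zeta_{2p}$ are padding. Every other literal has its own unknown. The equations are as follows:

- Complementary literals sum to 1.
- For each clause, its distinct literals and two fresh unknowns sum to 3.
- The last equation is $\zeta_1+\dots+\zeta_{2p}=p$.

Thus $A$ is a 0/1 matrix without zero columns, say with $R$ rows and $P$ columns, and $b$ is positive.

Call a $p$-element set $X\subseteq\{1,\dots,2p\}$ *extendable* if $X=\{j\le2p:\zeta_j=1\}$ for some solution $\zeta$. The quantified formula is true exactly when some $p$-element set is not extendable.

**(2) A network.** Put
$$F=\sum_\rho b_\rho,\qquad J=P+R+1,\qquad T=FJ+p+1,\qquad o=T+1-J .$$
On the integers $1,\dots,T+1$, create the following arcs:

- the *source arc* $(1,o)$, of capacity $F$;
- an arc $(o,o+j)$ for each column $j$, whose capacity is the column sum;
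- an arc $(o+j,o+P+\rho)$ of capacity 1 whenever $A_{\rho j}=1$;
- an arc $(o+P+\rho,T+1)$ of capacity $b_\rho$ for each row $\rho$.

For $j\le2p$, call $(o+j,o+P+R)$ *test arc $j$*.

Given a set of chosen arcs, let $\kappa_t$ be the total capacity of the chosen arcs $(u,v)$ with $u\le t<v$. We have $\kappa_1=\dots=\kappa_T=F$ exactly when saturating the chosen arcs gives a flow of value $F$ from 1 to $T+1$. Such a flow saturates all arcs into $T+1$. At each column node, it uses all incident arcs or none. These arc sets therefore correspond to the solutions of $A\zeta=b$, and test arc $j$ is chosen exactly when $\zeta_j=1$.

**(3) The game.** Put
$$\Delta=FT+1,\quad s=4p^2\Delta,\quad r=4s-1,\quad \Lambda=(5r+1)T,\quad Q_j=5s+j\Delta\ \ (j\le2p).$$
Then $FT<s<r$ and $Q_j<6s\le2r$. Also, $\sum_{j\in X}j\Delta<s$ for every $p$-element set $X$.

We specify the *level* $\lceil f_i(k)\rceil$ of each positive load up to the quota. Within a level, costs increase strictly, and the largest load costs exactly that integer. Loads above the quota cost more than $T+2$.

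The type 1 resources are listed below. Each has level $T+2$ at its quota and level $\beta$ at all smaller positive loads.

| Resource | Number | Quota | $\beta$ |
|---|---|---|---|
| absorber | $5FT$ | $4s$ | $1$ |
| filler | $12n_0$ | $6s$ | $o$ |
| selector $j$, for $j\le2p$ | one each | $Q_j$ | $o+j$ |
| anchor | $4FT-p$ | $5s$ | $T+1$ |

Each arc $e=(u,v)$ gives a type 2 resource. Put $\eta_e=\Lambda-(Q_j-1)$ if $e$ is test arc $j$, and $\eta_e=\Lambda\operatorname{cap}(e)$ otherwise. Its quota is $\eta_e+(v-u)\operatorname{cap}(e)$. Its level is $u$ at loads up to $\eta_e$, and $v$ at larger loads up to the quota.

Let $n_0$ be $4FT$ plus the sum of $\underline q_i$ over all resources other than fillers. There are $n=n_0+12n_0(6s-1)$ agents. Since $n=\sum_i\underline q_i+4FT\le\sum_iq_i$, we have $\alpha=T+2$, and the quotas and types are as stated. Every Nash equilibrium has $4FT$ high resources.

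Partition the agents as evenly as possible into $r$ *teams*. Since $3/2\le(6s-1)/r\le5/3$, each team has between $18n_0$ and $21n_0$ members. Let $C$ consist of the singletons, the teams, and $N$. The construction takes polynomial time.

An *$X$-allocation* is a Nash equilibrium whose high resources are the anchors and the selectors in the $p$-element set $X$.

**(4) We show that every $C$-stable allocation is an $X$-allocation for some $X$.** Such an allocation is a Nash equilibrium, and no coalition of $C$ has a blocking pair.

A high absorber would hold $r+1$ agents, two of them from one team. Since B3 fails, that team would have at least two members on every low filler. At least $11n_0$ fillers are low, so the team would have at least $22n_0$ members. Hence no absorber is high.

For $N$, condition B3 holds whenever $q_h\ge q_l$ and $\beta_h<\beta_l$. There are $4FT+p$ anchors and selectors, so one of them is low. Therefore no filler is high. It follows that some selector is high, and therefore no anchor is low.

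**(5) We show that for every $X$, some $X$-allocation is stable for all teams.** Every type 1 load in an $X$-allocation lies between $r$ and $2r$. Place one member of each team on each type 1 resource. On each non-filler type 1 resource of load $L$, also place a second member of teams $1,\dots,L-r$. This uses at most $13n_0$ members of any team. Put the remaining agents in the remaining places arbitrarily.

Each team has $x_h\le2$ and $x_l\ge1$ for all high $h$ and low $l$. Moreover, $\beta_h\le\beta_l$ occurs only if $h$ and $l$ are selectors and $h$ has the smaller index. In that case the load of $h$ is at most that of $l$, so $x_h\le x_l$.

Thus no team has a blocking pair, and Lemma 3(ii) and (iii) give stability. The same comparison of loads shows that $N$ has no blocking pair at any $X$-allocation.

**(6) We show that if $X$ is extendable, then no $X$-allocation $a$ is $N$-stable.** Let $G_a(t)$ be the number of agents paying at most $t$ at $a$. Put
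$$\gamma_X(t)=\sum_{j\in X:\ o+j\le t}(Q_j-1).$$

Choose the arcs of a solution extending $X$. Lower the load of each chosen arc $e$ to $\eta_e$. This releases $\sum_t\kappa_t=FT$ agents. Release one more agent from each of the $4FT$ high resources, and add one agent to each absorber. Call the result $a'$. All costs paid at $a$ and $a'$ are integers.

Fix an integer $t$ with $1\le t\le T$. The contributions to $G_{a'}(t)-G_a(t)$ are:

- at least $\Lambda F-\gamma_X(t)$ from chosen arcs with $u\le t<v$;
- at least $-FT$ from chosen arcs with $v\le t$;
- exactly $\gamma_X(t)$ from selectors;
- exactly $-5rFT$ from absorbers.

These bounds sum to zero. At $t=1$ the second contribution vanishes, so the difference is positive.

The number of agents paying $\alpha$ is $20sFT$ at $a'$, and at least $20sFT$ at $a$. Hence $G_{a'}\ge G_a$ everywhere, and the two functions differ. Matching agents to the places of $a'$ in order of cost gives a profitable deviation of $N$.

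**(7) We show that if an $X$-allocation $a$ is not $N$-stable, then $X$ is extendable.** Let a profitable deviation lead to $a'$, and define $d$ by equation (1). Since $N$ has no blocking pair, the deviation is not credible. So $d\ge1$.

Let $k$ absorbers be high at $a'$. All other type 1 quotas are at least $5s$. Counting the agents who pay $\alpha$ gives
$$4sk+5s(4FT+d-k)\le20sFT+\sum_{j\in X}j\Delta<20sFT+s .$$
Hence $k\ge5d$.

Call an arc $e$ *chosen* if its load at $a'$ is at most $\eta_e$. A chosen arc $(u,v)$ contributes at least $(v-u)\operatorname{cap}(e)$ to $d$, so $\sum_t\kappa_t\le d$. Let $\theta_t$ be the sum of $Q_j-1$ over the chosen test arcs $j$ that are counted in $\kappa_t$.

Fix an integer $t$ with $1\le t\le T$. Only two kinds of resources can contribute positively to $G_{a'}(t)-G_a(t)$. A chosen arc with $u\le t<v$ contributes at most $\eta_e$. The selectors in $X$ together contribute at most $\gamma_X(t)$. Each high absorber contributes $-r$. Therefore

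$$0\le G_{a'}(t)-G_a(t)\le\Lambda\kappa_t-\theta_t+\gamma_X(t)-5rd. \tag{6}$$

At $t=1$, this gives $\Lambda\kappa_1\ge5rd>0$. So the source arc is chosen, which implies $d\ge F(T-J)$. It also gives $(5r+1)FT\ge5rd$, which implies $d\le FT$ because $FT<5r$.

Since $\gamma_X(t)\le2rp$, inequality (6) now yields, for every $t$,
$$\Lambda(\kappa_t-F+1)\ge5rF(T-J)-2rp-(F-1)\Lambda=5r(p+1)-2rp-(F-1)T>0 .$$
Thus $\kappa_t\ge F$ for all $t$. As $\sum_t\kappa_t\le d\le FT$, we conclude that $\kappa_t=F$ for all $t$ and that $d=FT$.

By part (2), the chosen arcs come from a solution. Let $X'$ be the set that this solution extends. For $i\le2p$ we have $\theta_{o+i}=\gamma_{X'}(o+i)$, so (6) becomes

$$\gamma_{X'}(o+i)\le\gamma_X(o+i)+FT. \tag{7}$$

Recall that $Q_j-1=(5s-1)+j\Delta$, and note that $\sum_{j\in X}j\Delta+FT<5s-1$. So (7) forces
$$|X'\cap\{1,\dots,i\}|\le|X\cap\{1,\dots,i\}|\qquad\text{for all }i\le2p.$$
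Both sets have $p$ elements. If they differed, we would have $\sum_{j\in X'}j>\sum_{j\in X}j$. Then (7) at $i=2p$ would give $\Delta\le FT$, which is false. Hence $X=X'$, and $X$ is extendable.

By parts (4)–(7), a $C$-stable allocation exists if and only if some $X$ is not extendable. ∎

### 3.3 Existence and Non-Existence Results for Contiguous Equilibrium

Every laminar structure is contiguous [4]. The next theorem identifies the RSGs in which existence extends to all contiguous structures.

**Theorem 8.** *For an RSG, the following are equivalent:*

*(i) Every contiguous structure $C$ has a $C$-stable allocation.*

*(ii) Every contiguous structure $C$ has a credible $C$-equilibrium.*

*(iii) There is a set $H$ of $n-\sum_i\underline q_i$ type 1 resources such that, for each $h\in H$ and each type 1 resource $l\notin H$,*

$$q_l\ge q_h,\qquad\text{and}\qquad q_l\ge2q_h-1\ \text{ if }\beta_h<\beta_l. \tag{Q}$$

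*Proof.* **(i) implies (ii).** Apply (i) after adding the singletons to $C$.

**(ii) implies (iii).** Let $C$ consist of all intervals of $1,\dots,n$. Take a credible $C$-equilibrium, and let $H$ be its set of high resources. Fix a high resource $h$ and a low resource $l$.

Two consecutive users of $h$ span an interval with $x_h=2$. By Lemma 3, this interval contains at least one user of $l$, and at least two if $\beta_h<\beta_l$. There are $q_h-1$ such intervals, with disjoint interiors. Resource $l$ has $q_l-1$ users, so (Q) follows.

**(iii) implies (i).** Fix an irrational $\theta\in(0,1)$, and place labelled marks in $[0,1]$ as follows:

- For $h\in H$ with $q_h\ge2$, put marks labelled $h$ at $t/(q_h-1)$ for $t=0,\dots,q_h-1$.
- For each type 1 resource $l\notin H$ with $q_l\ge2$, put marks labelled $l$ at $(t+\theta)/(q_l-1)$ for $t=0,\dots,q_l-2$.
- For each type 2 resource $i$, and each $i\in H$ with $q_i=1$, put $q_i$ marks labelled $i$ anywhere.

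There are $n$ marks. Sort them, breaking ties arbitrarily, and assign their labels to the agents in an order that makes $C$ contiguous. By Theorem 2, the result is a Nash equilibrium with high set $H$.

At least $\lfloor(q_l-1)/(q_h-1)\rfloor$ marks of $l$ lie strictly between any two consecutive marks of $h$. By (Q), every interval therefore has $x_l\ge x_h-1$. If $\beta_h<\beta_l$, it has $x_l\ge2(x_h-1)$. So no interval has a blocking pair, and Lemma 3(ii) and (iii) show that the allocation is $C$-stable. ∎

Condition (iii) is easy to test. Sort the type 1 resources by increasing quota, breaking ties by decreasing $\beta$. By (Q), the set $H$ must be an initial segment, up to exchanging resources with equal $q$ and $\beta$.

Identical resources always pass this test. The two-resource example of [4], with quotas $3,4$ and $\beta$ values $2,3$, fails it. Theorem 8 thus contains both results of [4] on contiguous equilibrium.

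## Appendix A

*Proof of the running time in Theorem 4.* We extend the usual flow formulation of Rosenthal's potential [7] by giving each resource its own copy of the hierarchy.

Create a node with supply 1 for each agent, a node $(c,i)$ for each $c\in C$ and $i\in M$, and a sink. Join agent $j$ to $(\{j\},i)$ for each $i\in S_j$, at zero cost. Join $(c,i)$ to $(c',i)$ when $c$ is a child of $c'$, and join each $(N,i)$ to the sink. Integral flows correspond to allocations, and the arc leaving $(c,i)$ carries $|a_i\cap c|$ units.

Any sum of convex functions of these quantities can therefore be minimized by a minimum-cost flow computation. To do so, replace each arc by $n$ parallel unit arcs whose costs are the successive increments of its function.

For each resource $i$, minimizing $(n+1)\Phi(a)-|a_i|$ gives $\bar q_i$, and hence $w_i$. Put $B=1+n^2\max_iw_i$, which exceeds every value of every $\varphi_c$. All the potentials are non-negative integers. So minimizing

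$$B^K\Phi+\sum_{t=1}^{K}B^{K-t}\varphi_{c_t}$$

gives an allocation as required in part (2) of the proof. We have $K\le2n-1$, and every rescaled cost is at most $(n+1)^{n|M|}$. Thus the network has polynomial size, and all its costs have polynomially many bits. ∎
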